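# Minimax-optimal online federated classification with differential privacy and an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) proposed a private online federated linear classifier and stated that its risk converges to the Bayes risk. This paper replaces that limit with an optimal finite-sample rate. The conditional mean of the label is an unknown monotone $L$-Lipschitz function of a linear score, the bounded covariates may have a different law in every record, and Tsybakov's margin condition holds with exponent $\kappa\in[0,2]$. For $N$ records, $M$ clients, batches of size at most $B$ and privacy budget $\epsilon$, we construct a one-pass linear classifier whose average excess misclassification risk is at most

$$
\Big(\frac{L^2}{N}\Big)^{\frac{1+\kappa}{4+\kappa}}+\Big(\frac{L^2\sqrt M}{N\epsilon}\Big)^{\frac{1+\kappa}{3+\kappa}}+\Big(\frac{L^2B}{N}\Big)^{\frac{1+\kappa}{2+\kappa}},
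$$

up to logarithmic factors, in every dimension. The method has no tuning parameter, and its entire transcript is private against the server. In high dimension, each of the three terms is necessary, even when the link is known.

*Keywords:* Streaming data; Bayes risk; Single-index model; Margin condition; Untrusted server.

## 1 Introduction

Phones, sensors and hospitals accumulate labelled records that they often cannot pool or keep. Federated learning lets such clients fit a common model by exchanging summaries (McMahan et al., 2017). When records arrive as a stream, the model must also be updated without revisiting them. Guo et al. (2025) addressed this task for classification by combining renewable estimation (Luo and Song, 2020) with the distance-weighted discriminant (DWD) and differential privacy (DP). Their main guarantee, Theorem 3, states that the risk of the private classifier converges to the Bayes risk. It does not quantify the cost of dimension, privacy, decentralization or batching. Its proof also requires the DWD model to be exactly specified, as we explain in Section 2.

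A more flexible model with a linear Bayes rule is the monotone single-index model. Kalai and Sastry (2009) and Kakade et al. (2011) learned it in squared error under arbitrary bounded covariates. Hu et al. (2024) and Okoroafor et al. (2025) obtained related guarantees through omniprediction. Chen et al. (2020) and Chandrasekaran et al. (2024) bounded the classification error of generalized linear models under an additional semi-random noise. These results do not address privacy.

Under DP, Arora et al. (2022) obtained the dimension-free rate $N^{-1/2}+(N\epsilon)^{-2/3}$ for a given smooth generalized linear loss and a trusted curator. Racca et al. (2026) studied private agnostic learning of halfspaces under structured covariate laws. Without a trusted server, Gao et al. (2024) gave optimal dimension-dependent rates for convex losses, Auddy et al. (2026) studied parametric estimation, and Auddy et al. (2024) found minimax rates for nonparametric classification. The last of these papers names distributed classification in parametric models, such as logistic regression, as a direction for future work.

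This article determines the dimension-free rate for such models, and attains it without knowing the link. Its contributions are as follows.

- **A finite-sample Bayes risk bound.** Theorem 2 proves the rate in the abstract for an efficient one-pass method that adapts to the link, to $L$ and to $\kappa$. For $\kappa=1$ and bounded $L$, $M$ and $B$, the rate is $N^{-2/5}+(N\epsilon)^{-1/2}$. The best dimension-free bound for an efficient private method that we can derive from earlier work is $N^{-1/3}+(N\epsilon)^{-4/9}$, and it needs a known link and a trusted curator (Remark 4).
- **Optimality.** Theorem 3 matches all three terms. The first two lower bounds hold for fully interactive offline protocols with unlimited computation.
- **Stronger privacy.** In Guo et al. (2025), the server sees exact gradients and Hessians, and the privacy proof concerns one update. Theorem 1 protects all messages jointly, with either Laplace or Gaussian noise.
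- **A wider model.** Proposition 1 shows that our model contains the exactly specified DWD model. It also contains laws for which linear DWD is not Bayes consistent under any choice of its parameters.

## 2 Preliminary and problem setup

### 2.1 Distance-weighted discriminant

The generalized DWD (Marron et al., 2007; Wang and Zou, 2018) uses the loss

$$
V_q(u)=\begin{cases}1-u,&u\le u_0,\\ q^q(q+1)^{-(q+1)}u^{-q},&u>u_0,\end{cases}\qquad u_0=\frac q{q+1},\quad q>0.
$$

Its linear version estimates a minimizer of

$$
\mathbb E\,V_q\{y(\beta_0+\beta^\top x)\}+\tfrac\lambda2\|\beta\|^2. \tag{1}
$$

Wang and Zou (2018) bound the excess misclassification risk by a multiple of the sum of an estimation error and an approximation error. Lemma 2 of Guo et al. (2025), on which their Theorem 3 rests, keeps only the estimation error. It follows from the cited bound when the approximation error vanishes, that is, when a linear function minimizes $\mathbb EV_q\{yf(x)\}$ over all measurable $f$.

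### 2.2 Notation and problem setup

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$ and $\operatorname{sign}(0)=1$. There are $N\ge2$ independent records $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, not necessarily identically distributed. An intercept is represented by a constant coordinate of $x_i$.

The indices are divided into nonempty batches $D_1,\dots,D_T$ with $|D_b|\le B$. Client $m\le M$ holds the possibly empty part $D_b^{(m)}$ of batch $b$. This schedule is fixed and public.

Put $\mu_i=\mathbb E(y_i\mid x_i)$. Let $R_i(\theta)$ be the error probability of $\operatorname{sign}(\theta^\top x)$ under the law of record $i$, and let $R_i^*$ be the Bayes risk of that law. Then

$$
R_i(\theta)-R_i^*=\mathbb E\big[|\mu_i|\,\mathbf 1\{\mu_i\operatorname{sign}(\theta^\top x_i)<0\}\big]. \tag{2}
$$

An online method releases $\tilde\theta_b$ after batch $b$. Its average excess risk is

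$$
\mathcal E_N=\frac1N\sum_{b=1}^T\sum_{i\in D_b}\{R_i(\tilde\theta_{b-1})-R_i^*\}.
$$

We use three conditions.

*Condition 1.* $\|x_i\|\le1$. When Laplace noise is used, also $\|x_i\|_1\le C_1$ for a known $C_1\ge1$.

*Condition 2.* $\mu_i=g(z_i)$ with $z_i=\theta_*^\top x_i$. Here $\|\theta_*\|\le1$, and $g:[-1,1]\to[-1,1]$ is nondecreasing and $L$-Lipschitz, with $L\ge1$ and $g(0)=0$.

*Condition 3.* For some $A\ge1$ and $\kappa\ge0$, we have $N^{-1}\sum_i\Pr(|\mu_i|\le s)\le As^\kappa$ for all $s>0$.

Condition 1 is the boundedness condition of Guo et al. (2025), after rescaling. Condition 2 includes logistic and probit regression and allows asymmetric links. Condition 3 always holds with $\kappa=0$. No density or eigenvalue assumption is made.

**Proposition 1.**

*(a) Suppose $\|x\|\le1$ and $f(x)=\theta_0^\top x$ minimizes $\mathbb EV_q\{yf(x)\}$ over all measurable $f$. Then Condition 2 holds with $L=\max\{1,(q+1)^2\|\theta_0\|/(2q)\}$.*

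*(b) There is a law satisfying Conditions 1–3 with $\kappa=1$ that has the following property. For all $q>0$ and $\lambda\ge0$, any estimator converging in probability to a minimizer of (1) has limiting risk strictly above the Bayes risk.*

**Remark 1.** By part (a), Corollary 1 below gives Bayes consistency whenever the earlier argument applies. By part (b), extending that conclusion to the whole model requires a different estimator.

## 3 Online federated learning

The method keeps one running sum, called the state. Each record adds a bounded vector to it. That vector depends only on the record and the latest broadcast state, so clients can work in parallel.

Set

$$
J=1+\lceil\tfrac12\log_2N\rceil,\qquad Q=J+3,\qquad \Delta=2^{1-J}\le N^{-1/2},\qquad s_j=2^{-j}.
$$

Call the multiples of $\Delta$ in $[-1,1]$ *knots*. For $l=0,\dots,J-1$, divide $[-1,1]$ into $2^l$ equal intervals, and place a symmetric tent function of height one on each. Let $\phi(u)\in\mathbb R^{2^J+1}$ list $1$, $u$ and all these tents. This is the Faber–Schauder basis of the continuous functions that are linear between knots. With $\psi(x,u)=(x,-\phi(u))$, we have

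$$
\|\psi(x,u)\|^2\le Q,\qquad \|\psi(x,u)\|_1\le C_1Q.
$$

For a vector $G$, define a forecast $u=u(G,x)$ as follows. Take $u=1$ if $G^\top\psi(x,1)\ge0$. Otherwise take $u=-1$ if $G^\top\psi(x,-1)\le0$. In the remaining case, take a zero of $G^\top\psi(x,\cdot)$, found by bisection over the knots and linear interpolation. In every case,

$$
(y-u)\,G^\top\psi(x,u)\le0\qquad\text{for all }y\in[-1,1]. \tag{3}
$$

A state is a list $S=(G_j,v_j,a_j)_{j\le J}$ of forecasting vectors $G_j$, classifiers $v_j\in\mathbb R^p$ and error counts $a_j\in\mathbb R$.

> **Algorithm 1: The contribution $c(S;x,y)$ of one record**
>
> 1. Start with all blocks of $c$ equal to zero.
> 2. For $j=1,\dots,J$, compute $u_j=u(G_j,x)$ and put $(y-u_j)\psi(x,u_j)$ in block $G_j$. If $|u_j|\ge s_j$, leave the loop: the record *stops at level $j$* with pseudo-label $\hat y=\operatorname{sign}(u_j)$.
> 3. For each $k\le J$, put $\hat yx$ in block $v_k$ if the record stopped at a level $j\le k$ and $\hat y\,v_k^\top x\le0$.
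> 4. For each $k\le J$, put $\mathbf 1\{\operatorname{sign}(v_k^\top x)\ne y\}$ in block $a_k$.

For every state $S$,

$$
\|c\|^2\le J(4Q+2)\le4Q^2,\qquad \|c\|_1\le J(2C_1Q+C_1+1)\le2C_1Q^2. \tag{4}
$$

**Remark 2.** The ingredients have the following origins.

- Rule (3) is defensive forecasting (Vovk et al., 2005).
- Testing residuals against $\theta_*^\top x-g^{-1}(u)$ comes from the analysis of the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024).
- Passing uncertain points to a finer level follows Auer (2002) and Balcan et al. (2007).
- Step 3 is the perceptron, analysed in the manner of Freund and Schapire (1999). Chen et al. (2020) also convert a nonlinear teacher into a halfspace.

The new point is that these components fit together without step sizes and remain optimal under privacy noise. Down to the critical scale, level $j$ receives only a fraction $O(s_j^\kappa)$ of the records. This reduces both its sampling error and its privacy error.

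## 4 Online federated learning with differential privacy

**Definition 1** (after Dwork et al., 2006). A *protocol* is a finite sequence of public messages. Each party computes its messages from earlier messages, its own records and its own independent randomness. The server holds no records and announces the classifiers. The protocol is *$(\epsilon,\delta)$-private* if its transcript $\Pi$ satisfies

$$
\Pr\{\Pi(D)\in O\}\le e^\epsilon\Pr\{\Pi(D')\in O\}+\delta
$$

for all measurable $O$ and all data sets $D,D'$ that obey Condition 1 and differ in one record.

Throughout, $0<\epsilon\le1$. Noise vectors have independent centered coordinates of one of two kinds.

- **Laplace:** scale $\sigma=8C_1Q^3/\epsilon$. Put $\omega=C_1$.
- **Gaussian:** standard deviation $\sigma=12Q^{3/2}\sqrt{\log(1/\delta)}/\epsilon$, where $0<\delta\le1/e$. Put $\omega=\sqrt{\log(1/\delta)}$.

We release the running sum by the binary-tree mechanism (Dwork et al., 2010; Chan et al., 2011), as Smith and Thakurta (2013) did for gradients. Let $b^-$ be $b$ minus the largest power of two dividing $b$.

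> **Algorithm 2: Private online federated classification**
>
> Set $\tilde S_0=0$ and $\tilde\theta_0=0$. For $b=1,\dots,T$:
>
> 1. Client $m$ computes $c_i=c(\tilde S_{b-1};x_i,y_i)$ for $i\in D_b^{(m)}$, updates its partial sums and discards the records.
> 2. Client $m$ sends $\sum_{b^-<b'\le b}\sum_{i\in D_{b'}^{(m)}}c_i$ plus a fresh noise vector.
> 3. The server adds the $M$ messages to $\tilde S_{b^-}$ and broadcasts the result $\tilde S_b=(\tilde G_{j,b},\tilde v_{j,b},\tilde a_{j,b})_{j\le J}$.
> 4. The server outputs $\tilde\theta_b=\tilde v_{k,b}$, where $k$ is the first index minimizing $\tilde a_{k,b}$.

**Remark 3.** The algorithm does not use $g$, $L$, $A$ or $\kappa$. Up to powers of $\log N$, a record costs $O(p)$ operations. A client's memory, message length and additional work per batch are $O(p+\sqrt N)$, up to the same factors.

The first theorem covers the complete history of the algorithm.

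**Theorem 1.** *Under Condition 1, Algorithm 2 is $(\epsilon,0)$-private with Laplace noise and $(\epsilon,\delta)$-private with Gaussian noise. This remains true if the server broadcasts arbitrary states, chosen from the messages it has seen.*

To state the main result, define

$$
r_1=\Big(\frac{L^2}{N}\Big)^{\frac{1+\kappa}{4+\kappa}},\qquad r_2=\Big(\frac{L^2\sqrt M}{N\epsilon}\Big)^{\frac{1+\kappa}{3+\kappa}},\qquad r_3=\Big(\frac{L^2B}{N}\Big)^{\frac{1+\kappa}{2+\kappa}}.
$$

These are the costs of sampling, privacy and batching.

**Theorem 2.** *Under Conditions 1–3 with $\kappa\in[0,2]$, Algorithm 2 satisfies*

$$
\mathbb E\,\mathcal E_N\le C\,\omega\log^8(2N)\,(r_1+r_2+r_3), \tag{5}
$$

*where $C$ depends only on $A$ and $\kappa$. For $\kappa>2$, the same bound holds with the exponent of $r_1$ capped at $1/2$ and that of $r_2$ capped at $2/3$.*

Now consider an unending stream in which the record laws of every batch average to the same law $P$. Let $R$ and $R^*$ denote risk and Bayes risk under $P$. Restart Algorithm 2 in epochs, closing epoch $l=1,2,\dots$ at the first batch that brings it to at least $2^lB$ records. Let $\hat\theta_b$ be the classifier that was in force for a uniformly drawn record of the last completed epoch. Let $N_b$ be the number of records seen so far.

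**Corollary 1.** *Suppose the records satisfy Conditions 1 and 2, and $P$ satisfies Condition 3. The whole stream of messages is private as in Theorem 1. After the first epoch, $\mathbb ER(\hat\theta_b)-R^*$ obeys the bound of Theorem 2 with $N=N_b$. In particular, for fixed $M,B,\epsilon,\delta$, Conditions 1 and 2 alone imply $R(\hat\theta_b)\to R^*$ in probability.*

**Remark 4.** For a known linear or logistic link, fixed $L$ and one trusted curator, Arora et al. (2022) yield squared error of order $N^{-1/2}+(N\epsilon)^{-2/3}$, up to logarithms. The comparison inequality of Audibert and Tsybakov (2007) converts this into excess risk

$$
N^{-\frac{1+\kappa}{4+2\kappa}}+(N\epsilon)^{-\frac{1+\kappa}{3+3\kappa/2}}.
$$

Theorem 2 improves both exponents for every $\kappa>0$.

The last theorem shows that (5) is sharp up to its prefactor.

**Theorem 3.** *Let $\kappa\ge0$, $2\le L\le\sqrt N$, $p\ge33L\sqrt N$ and $0\le\delta\le\epsilon/\sqrt M$, and let every client hold $N/M$ records. Consider the laws satisfying Conditions 1–3 with $A=C_1=1$ and the known link $g(z)=\max\{-1,\min(1,Lz)\}$. There is $c_\kappa>0$, depending only on $\kappa$, such that the following hold.*

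*(a) For every $(\epsilon,\delta)$-private protocol returning a classifier, linear or not, some such law with i.i.d. records gives expected excess risk at least $c_\kappa\min(1,r_1+r_2)$.*

*(b) Suppose all batches have size $B$. For every $(\epsilon,\delta)$-private online protocol, some such sequence of laws gives $\mathbb E\,\mathcal E_N\ge c_\kappa\min(1,r_1+r_2+r_3)$.*

**Remark 5.** The theorems range from central privacy ($M=1$) to local privacy ($M=N$). The endpoint $\kappa=2$ is where $r_1$ reaches order $N^{-1/2}$, and there is evidence that it is a computational threshold. Halfspaces with a geometric margin and a constant label-flip probability satisfy Conditions 1–3 for every $\kappa$. Attaining $r_1$ efficiently for some $\kappa>2$ would therefore learn them with a sample size subquadratic in the inverse excess risk. Diakonikolas et al. (2023) give statistical query and low-degree evidence against this. We do not prove a computational lower bound.

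## 5 Conclusion

Bayes risk consistency for private online federated classification holds throughout the monotone Lipschitz single-index model, with an explicit rate and without a trusted server. For $\kappa\le2$, high dimension and clients of equal size, the rate is minimax optimal in $N$, $M$, $B$, $L$ and $\epsilon$, up to logarithms and, for Laplace noise, the constant $C_1$.

The results are theoretical, and the logarithmic factors have not been optimized. We do not claim optimality for $\kappa>2$ or for small fixed $p$, where faster rates can hold. We also do not address the limiting distribution of the estimator.

## Appendix

### Proof of Proposition 1

The loss $V_q$ is continuously differentiable, with $V_q'(u)=-1$ for $u\le u_0$ and $V_q'(u)=-(u_0/u)^{q+1}$ for $u>u_0$.

(a) Let $\mu=\mathbb E(y\mid x)$. Differentiating the risk along bounded measurable perturbations of $f$ gives $(1+\mu)V_q'(f)=(1-\mu)V_q'(-f)$ almost surely. Hence

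$$
\mu=\operatorname{sign}(f)\tanh\Big\{\frac{q+1}2\log\max\Big(1,\frac{|f|}{u_0}\Big)\Big\}.
$$

As a function of $f$, the right side is nondecreasing, vanishes at zero and has Lipschitz constant $(q+1)/(2u_0)=(q+1)^2/(2q)$. Rescaling $\theta_0$ proves the claim.

(b) Let $U$ be uniform on $[-1,1]$. Let $\mathbb E(y\mid U)$ equal $U$ for $U\ge0$ and $U/2$ for $U<0$. With $x=(1,U)/\sqrt2$, Conditions 1–3 hold with $L=\sqrt2$, $A=3/2$ and $\kappa=1$.

The rule $\operatorname{sign}(\beta_0+\beta U)$ is Bayes optimal only if $\beta_0=0$ and $\beta>0$. At any point $(0,\beta)$ with $\beta\ge0$, pairing $U=u$ with $U=-u$ shows that the derivative of (1) in $\beta_0$ is

$$
-\frac18\int_0^1u\{1+|V_q'(\beta u)|\}\,du<0.
$$

Every minimizer of (1) is therefore nonzero and has positive excess risk. The risk is continuous away from the origin, which completes the proof. ∎

### Proof of Theorem 1

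Intervals $(b^-,b]$ of equal length are disjoint, and all lengths are powers of two. A record therefore enters at most $1+\log_2T\le2Q$ messages, whose positions are fixed by the schedule.

Condition on the transcript preceding a message. This fixes all broadcast states, so replacing record $i$ changes only $c_i$. By (4), the mean of a message containing $c_i$ changes by at most $4C_1Q^2$ in $\ell_1$ norm and $4Q$ in Euclidean norm. The conditional laws of all other messages are unchanged.

With Laplace noise, the ratio of transcript densities is thus at most $\exp(2Q\cdot4C_1Q^2/\sigma)=e^\epsilon$.

For Gaussian noise we use three facts about zero-concentrated DP (zCDP) from Bun and Steinke (2016):

- A Gaussian mechanism with Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- These parameters add under adaptive composition.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

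Here we may take $\rho=16Q^3/\sigma^2=\epsilon^2/\{9\log(1/\delta)\}$. The resulting privacy parameter is at most $\epsilon/9+2\epsilon/3\le\epsilon$. ∎

### Proof of Theorem 2

Let $S_b=(G_{j,b},v_{j,b},a_{j,b})_{j\le J}$ be the exact sum of the contributions $c_i$ computed in batches $1,\dots,b$. Then $\tilde S_b-S_b$ is a sum of at most $2JM$ noise vectors and is independent of the data.

Let $\mathcal F_0$ be generated by all covariates and all noise vectors, and let $\mathcal F_b$ also contain the labels of the first $b$ batches. Given $\mathcal F_{b-1}$, the forecasts and stopping levels of batch $b$ are fixed, while its labels are independent with means $\mu_i$.

Put $\nu=15Q^2\sigma\sqrt M$. Let $\Omega\in\mathcal F_0$ be the event that, for all $b\le T$, $i\in D_b$, $j\le J$ and $u\in[-1,1]$,

$$
|(\tilde G_{j,b-1}-G_{j,b-1})^\top\psi(x_i,u)|\le\nu,\qquad|(\tilde v_{j,b-1}-v_{j,b-1})^\top x_i|\le\nu,\qquad|\tilde a_{j,b-1}-a_{j,b-1}|\le\nu.
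$$

As in Jain and Thakurta (2014), the dimension disappears because noise enters only through such inner products. We write $\mathbb E_\Omega Y=\mathbb E(\mathbf 1_\Omega Y)$.

**Lemma 1.** $\Pr(\Omega^c)\le1/N$.

*Proof.* By piecewise linearity it suffices to consider knots $u$. This leaves at most $NJ(2^J+3)\le N4^J$ quantities.

Given the covariates, each quantity has the form $\sum_l\gamma_l\xi_l$, where the $\xi_l$ are independent noise coordinates and $\|\gamma\|\le Q\sqrt{2M}$. Both noise laws satisfy $\mathbb Ee^{\lambda\xi_l}\le e^{2\lambda^2\sigma^2}$ for $|\lambda|\sigma\le1/2$. Chernoff's bound with $\lambda=1/(2\sigma Q\sqrt{2M})$ gives

$$
\Pr\Big(\Big|\sum_l\gamma_l\xi_l\Big|>\nu\Big)\le2e^{1/2-\lambda\nu}\le4e^{-5Q}.
$$

Since $N\le4^{J-1}$, we have $4N^24^J\le64^J\le e^{5Q}$. A union bound finishes the proof. ∎

We measure the error of a forecast $u$ at score $z$ by

$$
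w(z,u)=\{g(z)-u\}^2+L(-uz)_+.
$$

The second term will control the harm that a wrong pseudo-label does to the perceptron.

**Lemma 2.** *There is a vector $\vartheta$ with $\|\vartheta\|^2\le4Q$ such that, for all $\|x\|\le1$ and $u\in[-1,1]$, with $z=\theta_*^\top x$,*

$$
w(z,u)\le2L\{g(z)-u\}\,\vartheta^\top\psi(x,u)+14L\Delta.
$$

*Proof.* Extend $g$ linearly on $[-2,-1]$ and $[1,2]$ so that $g(\pm2)=\pm1$. It remains nondecreasing and $L$-Lipschitz. At each knot $u$, choose $h(u)\in[-2,2]$ with $g(h(u))=u$, taking $h(0)=0$, and interpolate linearly. Then $h$ is increasing, and $|g(h(u))-u|\le\Delta$ on $[-1,1]$.

Write $h=\eta^\top\phi$. The squares of the first two coefficients sum to $\{h(1)^2+h(-1)^2\}/2\le4$. The tent on $[u',u'']$ has coefficient $h((u'+u'')/2)-\{h(u')+h(u'')\}/2$, whose absolute value is at most $\{h(u'')-h(u')\}/2$. At each of the $J$ scales, the coefficients therefore have $\ell_1$ norm at most 2. So $\vartheta=(\theta_*,\eta)$ satisfies $\|\vartheta\|^2\le5+4J\le4Q$ and $\vartheta^\top\psi(x,u)=z-h(u)$.

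Put $\mu=g(z)$ and $\chi=(\mu-u)\{z-h(u)\}$. We make three observations.

1. Multiplying $|\mu-u|\le L|z-h(u)|+\Delta$ by $|\mu-u|\le2$ gives $(\mu-u)^2\le L|\chi|+2\Delta$.
2. If $uz<0$, then $|\mu-u|\ge|u|$ and $|z-h(u)|\ge|z|$. Hence $(-uz)_+\le|\chi|$.
3. If $|\mu-u|>\Delta$, then $\mu-u$ has the sign of $g(z)-g(h(u))$, so $\chi\ge0$. Otherwise $|\chi|\le3\Delta$. In both cases $|\chi|\le\chi+6\Delta$.

Together they give $w\le2L|\chi|+2\Delta\le2L\chi+14L\Delta$. ∎

Let $I_j$ be the set of records that reach level $j$. For $i\in I_j$, let $u_{ij}$ be the forecast at that level and $w_{ij}=w(z_i,u_{ij})$. Define

$$
n_j=\mathbb E_\Omega|I_j|,\qquad W_j=\mathbb E_\Omega\sum_{i\in I_j}w_{ij}.
$$

**Lemma 3.** *For an absolute constant $C_0$ and all $j\le J$,*

$$
W_j\le C_0\big\{LQ\,n_j^{1/2}+(L^2Q\nu)^{2/3}n_j^{1/3}+L^2Q^2B\big\}.
$$

*Proof.* Drop the index $j$ and write $\psi_i=\psi(x_i,u_i)$. For $i\in I\cap D_b$, inequality (3) gives $(\mu_i-u_i)\tilde G_{b-1}^\top\psi_i\le0$. On $\Omega$, it follows that $(\mu_i-u_i)G_{b-1}^\top\psi_i\le\nu|\mu_i-u_i|$.

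Split the increment $G_b-G_{b-1}=\sum(y_i-u_i)\psi_i$ into its conditional mean and a centered part. On $\Omega$, with sums over $I\cap D_b$,

$$
\mathbb E(\|G_b\|^2\mid\mathcal F_{b-1})-\|G_{b-1}\|^2\le2\nu\sum|\mu_i-u_i|+Q|I\cap D_b|+QB\sum(\mu_i-u_i)^2.
$$

Summing over $b$ and applying the Cauchy–Schwarz inequality,

$$
\mathbb E_\Omega\|G_T\|^2\le2\nu\sqrt{nW}+Qn+QBW.
$$

Moreover, $\mathbb E_\Omega\vartheta^\top G_T=\mathbb E_\Omega\sum_{i\in I}(\mu_i-u_i)\vartheta^\top\psi_i$, and $\Delta n\le\sqrt n$. Lemma 2 therefore yields

$$
W\le4L\sqrt Q\,(\mathbb E_\Omega\|G_T\|^2)^{1/2}+14L\sqrt n\le4L\sqrt{2Q\nu}\,(nW)^{1/4}+18LQ\sqrt n+4LQ\sqrt{BW}.
$$

One of the last three terms is at least $W/3$. Solving for $W$ in each case proves the lemma. ∎

For $k\le J$, define the accumulated loss of the $k$th perceptron and a weighted forecast error:

$$
X_{k,b}=\sum_{b'\le b}\sum_{i\in D_{b'}}|\mu_i|\,\mathbf 1\{\mu_i\operatorname{sign}(\tilde v_{k,b'-1}^\top x_i)<0\},\qquad Z_k=\sum_{j\le k}\sum_{i\in I_j}\frac{w_{ij}}{s_j}.
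$$

**Lemma 4.** *On $\Omega$, for every $k\le J$,*

$$
X_{k,T}\le2s_k\,\#\{i:|\mu_i|\le2s_k\}+18Z_k+8L^2(2\nu+B)/s_k.
$$

*Proof.* For a record that stops at a level $j\le k$, write $u_i=u_{ij}$ and $w_i=w_{ij}$. Then $|u_i|\ge s_j\ge s_k$. We claim that

$$
L\hat y_iz_i\ge|u_i|/2-2w_i/|u_i|. \tag{6}
$$

If $\hat y_i\mu_i\ge|u_i|/2$, then $L\hat y_iz_i\ge|\mu_i|\ge|u_i|/2$. Otherwise $2(\mu_i-u_i)^2/|u_i|\ge|u_i|/2$, while $L\hat y_iz_i\ge-L(-u_iz_i)_+/|u_i|$. So (6) holds in both cases.

Let $\mathcal U$ be the set of records that meet the update condition for block $v_k$, and put $Y=\sum_{i\in\mathcal U}|u_i|\ge s_k|\mathcal U|$. For $i\in\mathcal U\cap D_b$, that condition and $\Omega$ give $\hat y_iv_{k,b-1}^\top x_i\le\nu$. Hence

$$
\|v_{k,b}\|^2\le\|v_{k,b-1}\|^2+(2\nu+B)\,|\mathcal U\cap D_b|,
$$

so that $\|v_{k,T}\|^2\le(2\nu+B)Y/s_k$. Summing (6) over $\mathcal U$,

$$
\frac Y2-2Z_k\le L\theta_*^\top v_{k,T}\le L\sqrt{\frac{(2\nu+B)Y}{s_k}}\le\frac Y4+\frac{L^2(2\nu+B)}{s_k}.
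$$

Therefore

$$
Y\le8Z_k+4L^2(2\nu+B)/s_k. \tag{7}
$$

Now take a record that contributes to $X_{k,T}$. There are three cases.

1. It has not stopped by level $k$, so $|u_{ik}|<s_k$. Either $|\mu_i|\le2s_k$, or $|\mu_i-u_{ik}|>|\mu_i|/2>s_k$ and thus $|\mu_i|\le2w_{ik}/s_k$.
2. It stops at a level $j\le k$, and $|\mu_i-u_i|\ge|u_i|$. Then $|\mu_i|\le2|\mu_i-u_i|\le2w_{ij}/s_j$.
3. It stops at a level $j\le k$, and $|\mu_i-u_i|<|u_i|$. Then $\hat y_i\mu_i>0$ and $|\mu_i|<2|u_i|$. The perceptron disagrees with the sign of $\mu_i$, and hence with $\hat y_i$, so $i\in\mathcal U$.

It follows that $X_{k,T}\le2s_k\#\{i:|\mu_i|\le2s_k\}+2Z_k+2Y$. Inserting (7) completes the proof. ∎

We now combine the lemmas. Below, $C$ depends only on $A$ and $\kappa$ and may change between displays.

*Step 1: the critical scale.* Put

$$
\alpha_1=\frac{L^2Q^2}N,\qquad\alpha_2=\frac{L^2Q\nu}N,\qquad\alpha_3=\frac{L^2Q^2B}N,
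$$

$$
t=\max\big\{\alpha_1^{1/(4+\kappa)},\alpha_2^{1/(3+\kappa)},\alpha_3^{1/(2+\kappa)}\big\},\qquad r=t^{1+\kappa}+\alpha_1^{1/2}+\alpha_2^{2/3}.
$$

We shall prove $\mathbb E\mathcal E_N\le CQ^2r$. Since $\mathcal E_N\le1$, we may assume $t\le1/2$. As $t\ge N^{-1/4}>s_J$, there is $k\le J$ with $t\le s_k<2t$.

*Step 2: few records reach the deep levels.* Define

$$
\Phi(s)=\alpha_1^{1/2}s^{\kappa/2}+\alpha_2^{2/3}s^{\kappa/3}+\alpha_3,\qquad\pi_j=\max\{1,n_j/(Ns_j^\kappa)\}.
$$

Lemma 3 gives $W_j\le C_0N\sqrt{\pi_j}\,\Phi(s_j)$. By the definition of $t$, we have $\Phi(s)\le3s^{2+\kappa}$ for $s\ge t$.

A record in $I_{j+1}$ has $|u_{ij}|<s_j$, so either $|\mu_i|\le2s_j$ or $w_{ij}\ge s_j^2$. By Condition 3,

$$
n_{j+1}\le NA(2s_j)^\kappa+W_j/s_j^2.
$$

For $j<k$, this gives $\pi_{j+1}\le4^\kappa A+3\cdot2^\kappa C_0\sqrt{\pi_j}$. Since $\pi_1\le2^\kappa$, induction shows that

$$
\pi_j\le\max\{2\cdot4^\kappa A,\ (6\cdot2^\kappa C_0)^2\}\qquad\text{for all }j\le k.
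$$

*Step 3: the $k$th perceptron is accurate.* Each term of $\Phi(s)/s$ is monotone in $s$. For $s\in[t,1]$, therefore, $\Phi(s)/s\le\Phi(t)/t+\Phi(1)\le4r$. By Step 2,

$$
\mathbb E_\Omega Z_k=\sum_{j\le k}W_j/s_j\le CJNr.
$$

Also $L^2(2\nu+B)/s_k\le N(2\alpha_2+\alpha_3)/t\le3Nt^{1+\kappa}$. Lemma 4 and Condition 3 now give

$$
\mathbb E_\Omega X_{k,T}\le CJNr. \tag{8}
$$

*Step 4: selection.* Let $a_b^*$ count the errors of the Bayes predictions $\operatorname{sign}(\mu_i)$ in the first $b$ batches. For each $l\le J$, the process $a_{l,b}-a_b^*-X_{l,b}$ is an $(\mathcal F_b)$-martingale with terminal second moment at most $N$. Let $\Gamma$ be its largest absolute value over all $l$ and $b$. Doob's inequality gives $\mathbb E\Gamma^2\le4JN$.

Let $X$ be the accumulated loss of the released classifiers, defined like $X_{k,T}$ with $\tilde\theta$ in place of $\tilde v_k$. Suppose $b$ is the last batch predicted with index $l$. Then $\tilde a_{l,b-1}\le\tilde a_{k,b-1}$, so on $\Omega$,

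$$
X_{l,b}\le X_{l,b-1}+B\le X_{k,T}+2\nu+2\Gamma+B.
$$

Losses are nonnegative, so $X_{l,b}$ bounds the total loss incurred while index $l$ was in use. Summing over $l$ gives $X\le J(X_{k,T}+2\nu+2\Gamma+B)$ on $\Omega$.

Batch $b$ is independent of $\tilde\theta_{b-1}$, so (2) gives $\mathbb E\mathcal E_N=\mathbb EX/N$. Using $X\le N$, Lemma 1 and (8),

$$
\mathbb E\mathcal E_N\le\frac1N+J\Big(CJr+\frac{2\nu+B}N+4\sqrt{\frac JN}\Big)\le CQ^2r.
$$

*Step 5: substitution.* For both noise laws, $\sigma\le12Q^3\omega/\epsilon$, and so $\alpha_2\le180\,Q^6\omega L^2\sqrt M/(N\epsilon)$. Every exponent of $\alpha_1,\alpha_2,\alpha_3$ in $r$ is at most one. Hence

$$
\mathbb E\mathcal E_N\le C\omega Q^8\Big\{r_1+r_2+r_3+\Big(\frac{L^2}N\Big)^{1/2}+\Big(\frac{L^2\sqrt M}{N\epsilon}\Big)^{2/3}\Big\}.
$$

If either ratio in parentheses exceeds one, the theorem is trivial. Otherwise the smaller exponent of each ratio dominates, which gives the bound with capped exponents. The caps are inactive for $\kappa\le2$, and $Q\le C\log(2N)$. ∎

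### Proof of Corollary 1

A record enters the messages of only one epoch, so the privacy claim follows from Theorem 1.

The rule $\operatorname{sign}(\theta_*^\top x)$ is Bayes optimal for every record. Hence $\sum_{i\in D_b}\{R_i(\theta)-R_i^*\}=|D_b|\{R(\theta)-R^*\}$. It follows that $\mathbb ER(\hat\theta_b)-R^*$ is the expected average excess risk over the last completed epoch.

Epoch $l$ has between $2^lB$ and $2^{l+1}B$ records, so the last completed epoch has between $N_b/8$ and $N_b$ records. Theorem 2 gives the bound. Taking $\kappa=0$ and applying Markov's inequality gives convergence in probability. ∎

### Proof of Theorem 3

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance is at most $H$, and $H^2$ is subadditive over products and does not increase under randomized maps.

Fix a protocol and two record laws $P$ and $P'$. For $K\subseteq\{1,\dots,M\}$, let $\Pi_K$ be the law of the transcript when the clients in $K$ sample from $P'$ and the others sample from $P$. The following inequality is due to Jayram (2009); see also Braverman et al. (2016). We include its short proof.

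**Lemma 5.** $H^2(\Pi_\emptyset,\Pi_{\{1,\dots,M\}})\le4\sum_{m=1}^MH^2(\Pi_\emptyset,\Pi_{\{m\}})$.

*Proof.* Given any initial part of the transcript, the clients' private data and randomness remain independent across clients. The conditional law of a message from client $m$ therefore depends on $K$ only through whether $m\in K$. With respect to a common dominating measure, the density $f_K$ of $\Pi_K$ is thus a product with one factor per client. For disjoint $K$ and $K'$, this gives $f_Kf_{K'}=f_\emptyset f_{K\cup K'}$, and so

$$
H^2(\Pi_K,\Pi_{K'})=H^2(\Pi_\emptyset,\Pi_{K\cup K'}).
$$

Take a partition $K_1,\dots,K_k$ of the clients, with $k$ even and empty parts allowed. Since $H$ is a Hilbert-space distance,

$$
\sum_{l<l'}H^2(\Pi_{K_l},\Pi_{K_{l'}})\le k\sum_lH^2(\Pi_\emptyset,\Pi_{K_l}).
$$

A uniformly random perfect matching contains each pair with probability $1/(k-1)$. So the parts can be merged in pairs while multiplying $\sum_lH^2(\Pi_\emptyset,\Pi_{K_l})$ by at most $k/(k-1)$. Start with singletons, padded with empty parts to a power of two, and repeat. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

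The next lemma is a Hellinger form of an argument of Karwa and Vadhan (2018). Put $n=N/M$.

**Lemma 6.** *Let $\zeta$ be the total variation distance between $P$ and $P'$, and suppose $\epsilon'=2n\epsilon\zeta\le1/2$. For an $(\epsilon,\delta)$-private protocol,*

$$
H^2(\Pi_\emptyset,\Pi_{\{m\}})\le\epsilon'^2+4n\zeta\delta.
$$

*Proof.* Fix a transcript event $O$ and one record. Let $F$ be the probability of $O$ as a function of that record, averaged over all other records. Privacy and $e^\epsilon-1\le2\epsilon$ give $\sup F-\inf F\le2\epsilon\inf F+\delta$. Hence

$$
\int F\,dP'\le(1+2\epsilon\zeta)\int F\,dP+\zeta\delta.
$$

Change the laws of the $n$ records of client $m$ one at a time. Since $e^{\epsilon'}\le2$, we obtain $\Pi_{\{m\}}(O)\le e^{\epsilon'}\Pi_\emptyset(O)+2n\zeta\delta$. The same bound holds with the two laws exchanged.

For density values $f\ge f'$,

$$
(\sqrt f-\sqrt{f'})^2\le(e^{\epsilon'/2}-1)^2f'+(f-e^{\epsilon'}f')_+,
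$$

because the derivative of the left side in $f$ lies in $[0,1]$. Integrate this inequality and its counterpart for $f<f'$. The first terms contribute at most $\epsilon'^2$ in total, and each positive part integrates to at most $2n\zeta\delta$. ∎

Define $t_1,t_2,t_3$ by $t_l^{1+\kappa}=r_l$. As in Arora et al. (2022), the hard covariates are coordinate vectors $\mathbf e_0,\dots,\mathbf e_d$. For $t\in[t_1/8,1/8]$, set

$$
d=\Big\lfloor\frac{L^2}{2t^2}\Big\rfloor\ge\frac{L^2}{4t^2},\qquad\theta_\tau=\frac12\mathbf e_0+\frac tL\sum_{l=1}^d\tau_l\mathbf e_l,\qquad\tau\in\{-1,1\}^d.
$$

Since $t_1\ge(L^2/N)^{1/4}$, we have $d+1\le33L\sqrt N\le p$. Also $\|\theta_\tau\|\le1$. The label mean is $1$ at $\mathbf e_0$ and $t\tau_l$ at $\mathbf e_l$. Condition 3 holds with $A=1$ whenever the average probability of $\{\mathbf e_1,\dots,\mathbf e_d\}$ is $t^\kappa$. We draw $\tau$ uniformly.

(a) Take $t=\frac18\min\{1,\max(t_1,t_2)\}$. Give each of $\mathbf e_1,\dots,\mathbf e_d$ probability $t^\kappa/d$, and give the remaining mass to $\mathbf e_0$. Let $P$ and $P'$ correspond to sign vectors that differ in one coordinate. Then

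$$
H^2(P,P')=\frac{2t^\kappa}d\big(1-\sqrt{1-t^2}\big)\le\frac{8t^{4+\kappa}}{L^2},\qquad\zeta=\frac{t^{1+\kappa}}d\le\frac{4t^{3+\kappa}}{L^2}.
$$

If $t_1\ge t_2$, the squared Hellinger distance between the two transcript laws is at most $NH^2(P,P')\le8^{-3}<1/4$.

If $t_2>t_1$, then $\zeta\le1/(128\sqrt M\,n\epsilon)$. Lemmas 5 and 6, with $\delta\le\epsilon/\sqrt M$, bound that squared distance by

$$
4M\Big(\frac1{4096M}+\frac1{32M}\Big)<\frac14.
$$

In both cases the transcript laws are within total variation distance $1/2$. The output classifier therefore disagrees with $\tau_l$ at $\mathbf e_l$ with probability at least $1/4$, for each $l$. Each disagreement costs $t^{1+\kappa}/d$. The expected excess risk, averaged over $\tau$, is at least $t^{1+\kappa}/4$. This proves (a).

(b) If $t_3\le\max(t_1,t_2)$, apply the averaged bound from (a) to every released classifier.

Otherwise take $t=\frac18\min(1,t_3)$, $d'=\min(d,T)$ and $\pi=t^\kappa T/d'$, where $T=N/B$. We have $\pi\le1$. This is clear if $d'=T$, and if $d'=d$, then $\pi\le4t^{2+\kappa}N/(L^2B)\le1/16$.

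In batch $l\le d'$, let each covariate equal $\mathbf e_l$ with probability $\pi$ and $\mathbf e_0$ otherwise. In later batches, let every covariate equal $\mathbf e_0$. The average probability of $\{\mathbf e_1,\dots,\mathbf e_d\}$ is $\pi d'/T=t^\kappa$.

The classifier released before batch $l$ is independent of $\tau_l$, so it errs at $\mathbf e_l$ with probability $1/2$. Averaging over $\tau$,

$$
\mathbb E\,\mathcal E_N\ge\frac{d'B\pi t}{2N}=\frac{t^{1+\kappa}}2.
$$

This proves (b). ∎
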